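# Bounding the Amplitude of Cycles in Synchronous Hopfield Neural Networks via Extremal Message Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A synchronous Hopfield Neural Network (HNN) with $N$ neurons, $M$ Hebbian messages and no self-connections ends in a fixed point or a 2-cycle. We call the number of neurons that keep flipping the **amplitude**. For $M\le2$, known formulas for the Rectified Update Rule show that only a fraction $O(k^{-1/2})$ of the initial states reach amplitude $k$. We ask how far this extends. It holds for **at most four messages**, where it already fails for the classical sign rule. It fails for **six messages**, and for **ten orthogonal messages**: for arbitrarily large $N$, a constant fraction of the states can reach amplitude proportional to $N$. The case of five messages remains open. For every $\varepsilon>0$ and arbitrarily large $M$, we then construct correlated messages, not necessarily fixed points, for which a fraction $1-\varepsilon$ of the states end with **only $O_\varepsilon(N/\sqrt M)$ neurons at rest**. This order is optimal when $M/N$ is below a constant depending on $\varepsilon$. For $M=o(N)$ orthogonal messages, the mean amplitude is at most $(1-2/\pi+o(1))N$.

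## 1 Introduction

Associative memories have regained attention through their connection with attention layers (Ramsauer et al., 2021). Their simplest instance is the binary Hebbian network of Little (1974) and Hopfield (1982). Under synchronous updates this network need not settle, since it can alternate between two states forever.

Anonymous (n.d.) described these cycles completely for one and two messages. That work uses the Rectified Update Rule, under which a neuron with zero input keeps its state. The share of cycling states can stay constant as $N$ grows. For example, it is $3/8$ for odd $N$ and two messages at Hamming distance 4. However, only four neurons flip on those cycles. A cycle that moves $k$ neurons requires an exact balance in the initial state, which has probability $O(k^{-1/2})$. The extension to more messages was left open.

One would expect large cycles to remain rare for every fixed $M$. If the diagonal of the Hebbian matrix is kept, the matrix is positive semidefinite and the Rectified Update Rule has no cycles. Removing the diagonal changes each input by only $M$, while typical inputs have order $N$ after one step. Indeed, the large oscillations known to us at fixed $M$ need either a specially balanced initial state or a negative self-connection of order $N$ (Fontanari & Köberle, 1988; Metz & Theumann, 2008).

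We show that this expectation is false and measure how badly it can fail. We make three contributions.

- Under the Rectified Update Rule, the $O(k^{-1/2})$ bound holds for **all networks with $M\le4$**. Under the sign rule it fails at $M=4$, so the treatment of ties can have a macroscopic effect.
- Under either rule, the bound fails for **six messages** and for **ten orthogonal messages**. With more orthogonal messages, all but a fraction $e^{-\Omega(M)}$ of the states can reach amplitude $\Omega(N)$.
- For unrestricted messages and small $M/N$, we find the **optimal order $N/\sqrt M$** of the number of neurons that typically remain at rest. For $M=o(N)$ orthogonal messages, at least $(2/\pi-o(1))N$ remain at rest on average.

## 2 UPDATE RULES AND CYCLE AMPLITUDE

The messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ define the weights and the inputs
$$W=\sum_{\mu=1}^M\xi^\mu(\xi^\mu)^\top-MI,\qquad X_i(t)=\sum_jw_{i,j}v_j(t).$$
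All neurons of the state $V(t)$ update together, and $v_i(t+1)=\operatorname{sgn}X_i(t)$ whenever $X_i(t)\ne0$. At a tie, the **Rectified Update Rule** keeps $v_i(t)$ and the **sign rule** outputs $+1$.

Goles & Olivos (1980) proved that $V\mapsto\operatorname{sgn}(AV+\theta)$ has eventual period 1 or 2 when $A$ is symmetric. Both rules have this form, with $(A,\theta)=(W+\frac12I,0)$ and $(W,\frac12\mathbf 1)$ respectively.

**Definition 1** (Amplitude). *The amplitude $a$ of an initial state is the Hamming distance between the two states of its limit cycle. It is $0$ if the trajectory converges. The other $N-a$ neurons are at rest.*

All probabilities refer to a uniformly random $V(0)$, so they are fractions of the $2^N$ states. The *column* of neuron $i$ is $c_i=(\xi_i^1,\dots,\xi_i^M)$, and the *overlap* is $m(t)=\sum_iv_i(t)c_i$. Thus $m_\mu=N-2r_\mu$, where $r_\mu$ is the Hamming distance to $\xi^\mu$, and
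$$X_i(t)=c_i\cdot m(t)-Mv_i(t).\tag{1}$$
If $|c_i\cdot m|>M$, the neuron is *forced* to the sign of $c_i\cdot m$. If $|c_i\cdot m|<M$, it flips. Under the Rectified Update Rule, equality also forces it.

**Lemma 1** (Overlaps on a cycle). *Under either rule, let $p+q$ and $p-q$ be the overlaps on the limit cycle, with $q=0$ at a fixed point. Then*
$$|q|^2\le Ma,\qquad |p|^2\ge|m(1)|^2-2Ma,$$
*and every flipping neuron satisfies $|c_i\cdot p|\le M+M\sqrt a$.*

*Proof.* See Appendix A.1. $\square$

## 3 RESULTS WHEN MEMORIZING AT MOST FOUR MESSAGES

**Theorem 1** (Large cycles are rare). *There is an absolute constant $C$ such that, under the Rectified Update Rule, every HNN with $M\le4$ satisfies*
$$\Pr(a\ge k)\le C/\sqrt k\qquad\text{for all }k\ge1.$$

*Proof.* See Appendix A.2. $\square$

The order is exact. For two messages at even distance $k$, the states with $r_1=r_2$ have amplitude at least $k$, and their share is $\binom{k}{k/2}2^{-k}$.

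**Theorem 2** (Failure of the sign rule). *Under the sign rule, there are arbitrarily large HNNs with $M=4$ for which $\Pr(a>N/5)$ is at least an absolute positive constant.*

*Proof.* See Appendix A.3. $\square$

## 4 RESULTS WHEN MEMORIZING MORE MESSAGES

### 4.1 PREPARATION

The remaining constructions use the vectors
$$f_0=(1,1,1),\quad f_1=(-1,1,1),\quad f_2=(1,-1,1),\quad f_3=(1,1,-1),$$
which satisfy $f_0=f_1+f_2+f_3$. Take four equal groups of neurons with these columns. In the state $(+,-,-,-)$ their contributions cancel, so they flip forever if nothing else acts on them.

No strong input produces this state, because it is not the sign pattern of a linear function. A weak input can produce it. Suppose the groups are in the state $(+,+,+,+)$ and the overlap they see is a suitable small multiple of $f_0$. The first group then receives three times as much as the others. By (1), it stays while they flip.

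The rest of the network must therefore nearly cancel the overlap of the four groups for one step, and then withdraw its influence completely.

### 4.2 SIX MESSAGES AND ORTHOGONAL MESSAGES

**Theorem 3** (Large cycles from a constant share of states). *There is an absolute constant $\beta>0$ such that the following hold under either rule.*

1. *There are arbitrarily large HNNs with $M=6$ and $\Pr(a>4N/13)\ge\beta$.*
2. *There are arbitrarily large HNNs with $M=10$ pairwise orthogonal messages and $\Pr(a>N/24)\ge\beta$.*

**Corollary 1** (Large cycles from almost all states). *For every $M=10\cdot2^j$, there are arbitrarily large HNNs with $M$ pairwise orthogonal messages such that, under either rule,*
$$\Pr(a\ge\beta N/48)\ge1-e^{-\beta M/80}.$$

*Proof.* Both statements are proved in Appendix A.4. $\square$

In the orthogonal networks every message is a fixed point, since $W\xi^\mu=(N-M)\xi^\mu$.

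### 4.3 THE LARGEST TYPICAL AMPLITUDE

**Theorem 4** (Almost all neurons can oscillate). *For every $\varepsilon\in(0,1)$ there are constants $L$ and $C$ with the following property. For every $K=4^j$ and integer $n\ge1$, there is an HNN with $M=LK$ messages, no two equal or opposite, and $4Kn\le N\le CKn$ neurons such that, under either rule,*
$$\Pr\left(N-a\le CN/\sqrt M\right)\ge1-\varepsilon.$$

*Proof.* See Appendix A.5. $\square$

These messages are correlated, and we do not claim that they are fixed points. The parameters $K$ and $n$ are independent, so $M$ may stay fixed while $N\to\infty$. The next theorem shows that no choice of messages gives a smaller order.

**Theorem 5** (Neurons that must rest). *The following hold under either rule.*

1. *For every $\varepsilon\in(0,1)$ there is $\alpha>0$ such that every HNN with $M\le\alpha N$ satisfies*
$$\Pr\left(N-a\ge\alpha N/\sqrt M\right)\ge1-\varepsilon.$$
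2. *If the messages are pairwise orthogonal, then $\mathbb E\,a\le(1-2/\pi+o(1))N$, uniformly as $M/N\to0$.*

*Proof.* See Appendix A.6. $\square$

Some restriction on $M/N$ is necessary. The $N-1$ nonconstant rows of a normalized Hadamard matrix give $W=I-\mathbf 1\mathbf 1^\top$. Every state with $|\sum_iv_i|\ge2$ then enters the symmetric cycle $\mathbf 1\leftrightarrow-\mathbf 1$, on which no neuron rests.

## 5 EXPLICIT TRAJECTORIES

Tables 1 and 2 define the networks of Theorem 2 and Theorem 3(1). In each case the state at time 1 is $v_i(1)=\operatorname{sgn}(c_i\cdot y)$ for the stated vector $y$. All entries are exact and can be checked by hand.

**Table 1:** Four messages under the sign rule, with odd $n\ge3$ and $y=(-2,-2,3,2)$. Half of the neurons in group $F$ have the negative of the listed column.

| Group | Column $c$ | Size | $c\cdot y$ | $c\cdot m(1)$ | $c\cdot m(2)$ |
|---|---|---|---|---|---|
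| $F$ | $(+,+,+,+)$ | $n+1$ | $1$ | $4$ | $0$ |
| $R$ | $(+,+,+,-)$ | $n$ | $-3$ | $2n+2$ | $8n$ |
| $S$ | $(-,-,+,-)$ | $n$ | $5$ | $6n-2$ | $8n$ |
| $B$ | $(+,-,+,-)$ | $2n$ | $1$ | $8n$ | $12n$ |

**Table 2:** Six messages under either rule, with $n\ge4$ and $y=(9,-7,7,-5,-3,5)$.

| Group | Column $c$ | Size | $c\cdot y$ | $c\cdot m(1)$ | $c\cdot m(2)$ |
|---|---|---|---|---|---|
| $F_0$ | $(+,+,+,+,+,+)$ | $n+1$ | $6$ | $12$ | $0$ |
| $F_1$ | $(-,-,+,+,+,+)$ | $n+1$ | $2$ | $4$ | $0$ |
| $F_2$ | $(+,+,-,-,+,+)$ | $n+1$ | $2$ | $4$ | $0$ |
| $F_3$ | $(+,+,+,+,-,-)$ | $n+1$ | $2$ | $4$ | $0$ |
| $R_1$ | $(+,+,+,+,+,-)$ | $n$ | $-4$ | $2n+8$ | $6n$ |
| $R_2$ | $(-,+,+,-,+,+)$ | $n$ | $-2$ | $4n+4$ | $12n$ |
| $S_1$ | $(-,-,+,-,-,-)$ | $n$ | $8$ | $10n-8$ | $14n$ |
| $S_2$ | $(+,-,-,-,+,-)$ | $n$ | $6$ | $8n-4$ | $8n$ |
| $B_1$ | $(+,-,+,-,+,-)$ | $3n$ | $20$ | $18n$ | $22n$ |
| $B_2$ | $(-,+,+,-,-,+)$ | $2n$ | $4$ | $2n$ | $6n$ |

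## 6 CONCLUSION

First, under the Rectified Update Rule, the rarity of large cycles extends from two messages to four, but not to six. Second, orthogonality does not restore it for larger $M$. Third, for unrestricted messages and small $M/N$, typical trajectories can leave as few as order $N/\sqrt M$ neurons at rest, and no fewer.

Our results have three limitations. We do not know whether Theorem 1 holds for $M=5$. We do not know whether the constant $1-2/\pi$ is sharp. Finally, the constructions rely on exact cancellation between group sizes, so they do not show that random messages behave in this way.

# Appendix

Section A contains the proofs, and Section B discusses earlier work.

## A PROOFS

We use the Berry–Esseen theorem in the following form (van Beek, 1972). Let $Z=\sum_jb_j\epsilon_j$, where the $\epsilon_j$ are independent uniform signs, $|b_j|\le B$ and $\sigma^2=\sum_jb_j^2>0$. Then the distribution function of $Z/\sigma$ is everywhere within $B/\sigma$ of the standard normal one. In particular,
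$$\Pr(|Z|\le x)\le2(x+B)/\sigma\qquad(x\ge0).\tag{2}$$

### A.1 PROOF OF LEMMA 1

Write the two states of the cycle as $u\pm w$. The vectors $u$ and $w$ have disjoint supports, of sizes $N-a$ and $a$. Then $p=\sum_iu_ic_i$ and $q=\sum_iw_ic_i$.

A neuron can flip only if $v_iX_i\le0$. By (1), every flipping neuron satisfies
$$w_i\,c_i\cdot(p+q)\le M,\qquad-w_i\,c_i\cdot(p-q)\le M.$$
Adding these gives $w_i\,c_i\cdot q\le M$, and summing over $i$ gives $|q|^2\le Ma$. The two inequalities also give $|c_i\cdot p|\le M+|c_i\cdot q|\le M+M\sqrt a$.

Put $E(t)=V(t+1)^\top WV(t)=\|WV(t)\|_1$. Since $W$ is symmetric, $E(t)\le\|WV(t+1)\|_1=E(t+1)$. Also $E(1)\ge V(1)^\top WV(1)=|m(1)|^2-MN$. On the cycle,
$$E=u^\top Wu-w^\top Ww=|p|^2-|q|^2-MN+2Ma.$$
Comparing this value with $E(1)$ gives $|p|^2\ge|m(1)|^2-2Ma$. $\square$

### A.2 PROOF OF THEOREM 1

Negating both the column and the state of a neuron commutes with the Rectified Update Rule. We may therefore group the neurons into at most eight *classes*, according to their columns up to sign, and assume that all neurons of a class have the same column $c$. Let $n_c$ be the size of the class. Once its neurons agree, they agree forever.

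**Claim.** *There is an absolute constant $L$ such that, whenever $a\ge L$, some class has $n_c\ge a/L$ and $|c\cdot m(0)|\le L$.*

The variance of $c\cdot m(0)$ is at least $M^2n_c$. For $k\ge L$, the Claim and (2) therefore give $\Pr(a\ge k)\le16(L+1)\sqrt{L/k}$. This proves the theorem, since smaller $k$ are covered by enlarging $C$.

Suppose the Claim is false, and take counterexamples with $L\to\infty$. Pass to a subsequence on which $M$ is fixed and $n_c/a\to\nu_c\in[0,\infty]$ for each class. Call a class *heavy* if $\nu_c>0$. The other classes contain $o(a)$ neurons in total.

Every heavy class eventually has $|c\cdot m(0)|>L$. It is therefore forced at time 0, and its neurons agree from time 1 on. Let $D$ be the set of heavy classes that flip on the cycle. We may assume that $D$ and the signs of its classes on the cycle are constant along the sequence. Implicit constants below may depend on the sequence, but not on $t$.

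**Step 1: $|p|=\Omega(a)$.** Let $y\ne0$ be the projection of $m(0)$ onto the span of the heavy columns. Then
$$m(1)\cdot y\ge\sum_{c\text{ heavy}}n_c|c\cdot y|-o(a)|y|=\Omega(a)|y|.$$
Hence $|m(1)|=\Omega(a)$, and Lemma 1 gives $|p|=\Omega(a)$.

**Step 2: the structure of $D$.** We have $\sum_{c\in D}\nu_c=1$. Since $q=o(a)$, we also have $\sum_{c\in D}\pm\nu_cc=0$, so $D$ is linearly dependent. Lemma 1 gives $c\cdot p=O(\sqrt a)$ for $c\in D$. By Step 1, $D$ does not span $\mathbb R^M$.

A subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^{r-1}$ classes. A dependent set of classes thus has rank at least 3. It follows that $M=4$ and that $D$ consists of four classes spanning a hyperplane.

On this hyperplane, one coordinate is a linear function of the other three, and this function maps all of $\{\pm1\}^3$ to $\pm1$. Such a function is a single coordinate up to sign. We may permute and negate messages, which preserves $W$, and choose the sign of each class again. We can thus assume
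$$D=\{(1,-1,\gamma):\gamma\in\{\pm1\}^2\}.$$
The remaining classes are $(1,1,\gamma)$. Denote their sizes, possibly zero, by $n_\gamma$.

Let $F_\gamma(t)$ and $G_\gamma(t)$ be the sums of the states in the classes $(1,-1,\gamma)$ and $(1,1,\gamma)$. Put
$$g=m_1+m_2,\quad d=m_1-m_2,\quad z=(m_3,m_4),\quad\rho=(d^2+|z|^2)^{1/2}.$$
For these two classes, $c\cdot m$ equals $d+\gamma\cdot z$ and $g+\gamma\cdot z$ respectively. Moreover,
$$\gamma\cdot z=2(F_\gamma-F_{-\gamma}+G_\gamma-G_{-\gamma}).\tag{3}$$

**Step 3: the remaining classes are balanced.** On the cycle, Lemma 1 gives $\rho=O(\sqrt a)$. By Step 1 and $q=o(a)$, we have $|g|=\Omega(a)$, with the same sign at both states. All neurons outside $D$ therefore rest at that sign. Averaging (3) over the two states yields
$$n_\gamma-n_{-\gamma}=O(\sqrt a).\tag{4}$$

**Step 4: $\rho$ never becomes small.** Consider a time $t\ge0$ with $\rho(t)>0$ and $\rho(t+1)\le a$. Let primes denote time $t+1$. Then
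$$\rho'\rho\ge\tfrac12d'd+z'\cdot z=\sum_\gamma F'_\gamma\,(d+\gamma\cdot z)+\sum_{\gamma=(1,\pm1)}(G'_\gamma-G'_{-\gamma})\,\gamma\cdot z.$$

Whether or not a class of $D$ is forced, each of its neurons contributes at least $|d+\gamma\cdot z|-8$ to the first sum. Each of these classes has size $\Theta(a)$, and $\sum_\gamma|d+\gamma\cdot z|\ge2\rho$. The first sum is thus at least $\delta a\rho-8a$ for a constant $\delta\in(0,1)$.

For a term of the second sum there are two cases.

- If $|\gamma\cdot z|<4$, the term is $O(a)$. This follows from (3) at time $t+1$, since $\rho'\le a$ and $|F'_{\pm\gamma}|\le a$.
- If $\gamma\cdot z\ge4$, then either $g\ge0$ and class $(1,1,\gamma)$ is forced to $+1$, or $g<0$ and class $(1,1,-\gamma)$ is forced to $-1$. In both cases $G'_\gamma-G'_{-\gamma}\ge-|n_\gamma-n_{-\gamma}|$. By (4), the term is at least $-O(\sqrt a)\rho$. The case $\gamma\cdot z\le-4$ is symmetric.

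Consequently,
$$\rho'\ge\delta a-O(\sqrt a)-O(a/\rho).$$
Far enough along the sequence, $\rho(t+1)\ge\delta a/2$ therefore holds whenever $\rho(t)$ exceeds a fixed constant. Both $\rho(0)$ and $a$ tend to infinity, so induction gives $\rho(t)\ge\delta a/2$ for all $t\ge1$. This contradicts $\rho=O(\sqrt a)$ on the cycle. $\square$

### A.3 PROOF OF THEOREM 2

**Lemma A.1** (Reaching a prescribed state). *Consider networks with fixed $M$ and $N\to\infty$ such that $N^{-1}\sum_ic_ic_i^\top$ tends to a positive definite matrix. Fix a vector $y$ that is orthogonal to none of the columns. For large $N$, the probability that $v_i(1)=\operatorname{sgn}(c_i\cdot y)$ for all $i$ is bounded below by a positive constant.*

*Proof.* By the central limit theorem, $m(0)/\sqrt N$ converges to a nondegenerate Gaussian vector. It therefore lies in any fixed small ball around $y$ with positive limiting probability. On this event every $c_i\cdot m(0)$ has order $\sqrt N$ and the required sign, so every neuron is forced. $\square$

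The four columns of Table 1 are linearly independent, so Lemma A.1 applies. Write $F,R,S,B$ for these columns. With probability bounded below,
$$m(1)=(n+1)F-nR+nS+2nB.$$
The groups $R,S,B$ are now forced to $+1$. Since $F\cdot m(1)=4$, every neuron of group $F$ has input zero, and the sign rule sends all of them to $+1$.

Half of these neurons have column $F$ and half have column $-F$, so their contributions cancel. Hence $m(2)=nR+nS+2nB$. By the last column of Table 1, group $F$ flips and the other groups stay. This leaves the overlap unchanged, so it repeats forever. The amplitude is $n+1$, while $N=5n+1$. $\square$

### A.4 PROOFS OF THEOREM 3 AND COROLLARY 1

**Six messages.** The columns $F_1,F_2,F_3,R_1,S_1,S_2$ of Table 2 span $\mathbb R^6$. By Lemma A.1, with probability bounded below, $R_1$ and $R_2$ are negative at time 1 and all other groups are positive. Then
$$m(1)=2\cdot\mathbf 1+n(3,-3,5,-5,1,-1).$$
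Comparing Table 2 with $M=6$ shows that $F_1,F_2,F_3$ flip and every other group is forced to $+1$. Since $F_0=F_1+F_2+F_3$, these four groups now cancel, and
$$m(2)=n(1,-1,7,-7,3,-3).$$
From then on the four groups flip, the others rest, and the overlap is constant. No tie occurs. The amplitude is $4n+4$, while $N=13n+4$.

**Ten orthogonal messages.** Let $n\ge5$ with $n\equiv2\pmod3$, and put $T=(13n+4)/3\le5n$. The ten columns of Table 2 are distinct up to sign, and each occurs at most $3n$ times. We can therefore extend the $3T$ columns of that network to a list of $96n$ vectors in which each of the 32 pairs $\{c,-c\}\subset\{\pm1\}^6$ is represented exactly $3n$ times.

Attach a tag $z\in\{\pm1\}^4$ to each entry of the list:

- The original entries receive $(+,+,-,-)$, $(+,-,+,-)$ and $(+,-,-,+)$, each $T$ times.
- Another $T$ entries receive $(+,+,+,+)$.
- The remaining entries receive the four vectors with exactly one minus sign, each $24n-T$ times.

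For each entry, create two neurons with columns $(c,z)$ and $(c,-z)$. Thus $N=192n$. The eight tags form two orthogonal bases of $\mathbb R^4$, and the vectors within each basis are used equally often. Therefore
$$\sum_ic_ic_i^\top=2\operatorname{diag}\Big(\sum cc^\top,\sum zz^\top\Big)=NI,$$
which says that the ten messages are orthogonal.

Apply Lemma A.1 to $(y,20\cdot\mathbf 1)$, with $y$ as in Table 2, noting that $|c\cdot y|\le36$. The two neurons of an original entry both take the sign of $c\cdot y$, so their tags cancel. The two neurons of any other entry take the states $+1$ and $-1$, and contribute $(0,2z)$.

While this pattern persists, the overlap is
$$\big(2\tilde m,\ 2(48n-T)\mathbf 1\big),$$
where $\tilde m$ is the overlap of the six-message network. For both overlaps computed above, $|c\cdot2\tilde m|\le44n$. The tag of an added entry contributes at least $4(48n-T)\ge172n$ in absolute value. The neurons of added entries are thus forced to keep their states.

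The neurons of original entries see twice the values in Table 2. Since $8<10<24$ and $4n>10$, they follow the same trajectory as before. The amplitude is $8(n+1)>N/24$. Take $\beta$ to be a common lower bound for the probabilities in the two constructions.

**Corollary 1.** Let $h_1,\dots,h_K$ be the rows of a Hadamard matrix of order $K=2^j$. Replace each column $c$ of the ten-message network by the $K$ columns $c\otimes h_1,\dots,c\otimes h_K$. The resulting $10K$ messages are orthogonal. The new weight matrix is block diagonal, and each block is $K$ times the old matrix.

The $K$ blocks evolve independently. In each of them, more than $1/24$ of the neurons oscillate with probability at least $\beta$. By the Chernoff bound, this happens in at least $\beta K/2$ blocks with probability at least $1-e^{-\beta K/8}$. $\square$

### A.5 PROOF OF THEOREM 4

We drive $K$ copies of the four groups of Section 4.1 by one delay line with only $O(n\sqrt K)$ neurons. The integers $\ell\ge3$ and $Q\ge\ell+7$ will depend only on $\varepsilon$.

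**Step 1: prescribed inner products.** Form a signed graph on the vertices $0,1,\dots,\ell,e,o$. Its positive edges are $\{j-1,j\}$ for $1\le j\le\ell$, together with $\{0,e\}$, $\{e,o\}$ and $\{\ell,o\}$. Its only negative edge is $\{\ell-1,o\}$. Let $A$ be the signed adjacency matrix and $\Lambda=\ell+4$ the number of edges.

For each edge, list the $\kappa=2^{\ell+2}$ assignments of signs to all vertices whose product over that edge equals the sign of the edge. Let $b_x\in\{\pm1\}^{\kappa\Lambda}$ record the values of vertex $x$ in all these lists. For $x\ne x'$, the product of their values sums to zero over the list of any edge other than $\{x,x'\}$. Hence
$$b_x\cdot b_{x'}=\kappa A_{xx'}\quad(x\ne x'),\qquad b_x\cdot b_x=\kappa\Lambda.$$

**Step 2: the network.** Let $h_1,\dots,h_K$ be the rows of the $K\times K$ tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. They are orthogonal sign vectors, each with coordinate sum $\sqrt K$. We use the following groups.

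| Group | Column | Size |
|---|---|---|
| control $j=0,\dots,\ell$ | $b_j\otimes f_0\otimes\mathbf 1$ | $\mu_j=Q^{\ell-j}\Lambda n\sqrt K$ |
| control $e$ | $b_e\otimes f_0\otimes\mathbf 1$ | $\mu_e=(Q-1)\Lambda n\sqrt K$ |
| oscillator $(r,i)$, for $0\le r\le3$ and $1\le i\le K$ | $b_o\otimes f_r\otimes h_i$ | $n+1$ |

There are $M_0=3\kappa\Lambda K$ messages. Let $S_x$ and $S_{r,i}$ denote the sums of the states in the groups. A neuron with state $v$ in control group $x$ has input $X$ given by
$$\frac{X}{3\kappa K}=\Lambda(S_x-v)+\sum_{x'\ne o}A_{xx'}S_{x'}+A_{xo}\Psi,\qquad\Psi=\frac1{3\sqrt K}\sum_{r,i}(f_0\cdot f_r)S_{r,i}.\tag{5}$$
For a neuron in oscillator group $(r,i)$,
$$\frac{X}{\kappa\Lambda K}=f_r\cdot\Big(\sum_{r'}S_{r',i}f_{r'}+\phi f_0\Big)-3v,\qquad\phi=\frac{S_e-S_{\ell-1}+S_\ell}{\Lambda\sqrt K}.\tag{6}$$
At all times $|\Psi|\le2(n+1)\sqrt K\le\mu_\ell$. At time 0 we have $\mathbb E\Psi^2=4(n+1)/3\le\mu_\ell$.

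**Step 3: the first update.** Define parents by $\pi(j)=j-1$ for $j\ge1$ and $\pi(0)=\pi(e)=0$. Put $\eta_j=\operatorname{sgn}S_j(0)$.

For $x\ne0$, the terms of (5) other than $S_{\pi(x)}$ have total absolute value at most
$$Z_x=\Lambda(|S_x|+1)+|S_{x+1}|+|\Psi|,$$
where $S_{x+1}$ is omitted for $x=\ell,e$. At time 0, $Z_x$ is independent of $S_{\pi(x)}$, and $\mathbb EZ_x\le(2\Lambda+2)\sqrt{\mu_x}$. Since $\mu_{\pi(x)}\ge Q\mu_x$, inequality (2) gives
$$\Pr(|S_{\pi(x)}|\le Z_x)=O(\Lambda/\sqrt Q).$$
For $x=0$, the same argument applies with $Z_0=1+|S_1|+|S_e|$.

Thus, except with probability $O(\ell^2/\sqrt Q)$, the signs $\eta_0,\dots,\eta_{\ell-1}$ are nonzero and every control group $x$ has the common state $s_x(1)=\eta_{\pi(x)}$. The probability that $\eta_0,\dots,\eta_{\ell-2}$ are nonzero and all equal is at most $2^{2-\ell}$.

Choose $\ell$ and then $Q$ so that these two exceptional events have total probability at most $\varepsilon$, and assume that neither occurs. We treat $\eta_0=+1$. The other case follows by reversing all signs, since the argument does not depend on how any tie is resolved.

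**Step 4: the delay line.** Suppose that the neurons within each control group agree. Group 0 keeps its state, because $\Lambda(\mu_0-1)>\mu_1+\mu_e$. Every other group $x$ copies its parent, because the other terms in (5) total at most $(\Lambda+2)\mu_x<\mu_{\pi(x)}$. Hence, for all $t\ge1$,
$$s_e(t)=+1,\qquad s_j(t)=\eta_{\max(j-t,0)}.$$
One of $\eta_1,\dots,\eta_{\ell-2}$ is negative, so there is a last time $\tau\ge1$ with $s_{\ell-1}(\tau)=-1$. The pair $(s_{\ell-1},s_\ell)$ equals $(+,-)$ at time $\tau+1$ and $(+,+)$ afterwards. Since $\phi=n(Q-1-Qs_{\ell-1}+s_\ell)$,
$$\phi(\tau)\ge(2Q-2)n,\qquad\phi(\tau+1)=-2n,\qquad\phi(t)=0\quad(t\ge\tau+2).$$

**Step 5: the oscillators.** We apply (6) in three stages.

- At time $\tau$, the term containing $\phi$ is at least $18n$, and the other terms total at most $6(n+1)+3\le15n$ in absolute value. Every oscillator becomes $+1$.
- At time $\tau+1$, the bracket equals $2(n+1)f_0-2nf_0=2f_0$. The right side of (6) is $3$ for $r=0$ and $-1$ otherwise. Every copy enters the state $(+,-,-,-)$.
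- From time $\tau+2$ on, the bracket vanishes and the right side is $-3v$. All $4K(n+1)$ oscillators flip forever.

**Step 6: separating the messages.** Replace every column $c$ by $(c,c)$, which doubles all weights. Add $1+\lceil\log_2M_0\rceil$ neurons with columns $(g,-g)$. One of the vectors $g\in\{\pm1\}^{M_0}$ is $\mathbf 1$, and the others encode the binary digits of the coordinate index.

The new neurons have zero weight to the old ones, so the old dynamics is unchanged. Messages with different original indices are neither equal nor opposite on the new neurons. The two copies of one message agree on the old neurons and differ on the new ones.

Now $M=LK$ with $L=6\kappa\Lambda$. There are $4K(n+1)$ oscillators and $O_\varepsilon(n\sqrt K)$ other neurons. Therefore $4Kn\le N=O_\varepsilon(Kn)$, and with probability at least $1-\varepsilon$ we have $N-a=O_\varepsilon(N/\sqrt M)$. $\square$

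### A.6 PROOF OF THEOREM 5

We show that the first update creates an overlap of order $N$. By Lemma 1, the resting neurons alone must sustain it.

Put $\Gamma=\sum_ic_ic_i^\top$ and $Y=\sum_i|X_i(0)|$. The variance of $X_i(0)$ is $\sigma_i^2=c_i^\top\Gamma c_i-M^2$. By (1) and independence of the initial states,
$$m(0)\cdot m(1)=Y+M\,V(0)\cdot V(1),\qquad\mathbb E|m(0)|^2=MN.\tag{7}$$

**Case 1: arbitrary messages.** Set $\delta=\varepsilon/6$ and $\alpha=\delta^3/256$, so that $\sqrt{M/N}\le\delta/8$.

Let $\lambda_i=c_i^\top\Gamma^+c_i$, where $\Gamma^+$ is the pseudoinverse. Then $\sum_i\lambda_i=\operatorname{rank}\Gamma\le M$. The Cauchy–Schwarz inequality gives $M^2\le\lambda_i\,c_i^\top\Gamma c_i$, and hence $\sigma_i\ge M\lambda_i^{-1/2}-M$. By convexity,
$$\Sigma:=\sum_i\sigma_i\ge N\sqrt{MN}-MN\ge\tfrac12N\sqrt{MN}.$$

Let $J=\{i:|X_i(0)|\le\delta\sigma_i\}$. Since $|w_{i,j}|\le M$, inequality (2) yields
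$$\mathbb E\sum_{i\in J}\sigma_i\le2\delta\Sigma+2MN\le\tfrac52\delta\Sigma.$$
By Markov's inequality, $\sum_{i\in J}\sigma_i\le\Sigma/2$ with probability at least $1-5\delta$, and then $Y\ge\delta\Sigma/2$. Also $|m(0)|^2\le MN/\delta$ with probability at least $1-\delta$.

On both events, (7) gives
$$|m(1)|\ge\frac{\delta N\sqrt{MN}/4-MN}{\sqrt{MN/\delta}}\ge\frac{\delta^{3/2}N}8.$$
Lemma 1 now gives $|p|^2\ge(\delta^3/64-2\alpha)N^2=2\alpha N^2$. The vector $p$ is a signed sum of $N-a$ columns, so $|p|\le\sqrt M(N-a)$. Thus $N-a\ge\alpha N/\sqrt M$ with probability at least $1-\varepsilon$.

**Case 2: orthogonal messages.** Here $\Gamma=NI$ and $\sigma_i^2=M(N-M)$. Since $M/\sigma_i\to0$, the Berry–Esseen theorem gives, uniformly in $i$,
$$\mathbb E|X_i(0)|\ge\big(\sqrt{2/\pi}-o(1)\big)\sqrt{MN}.$$

The input $X_i(0)$ is independent of $v_i(0)$. Given $X_i(0)$, the mean of $v_i(0)v_i(1)$ is therefore $1$ at a tie under the Rectified Update Rule and $0$ in all other cases. By (7), $\mathbb E[m(0)\cdot m(1)]\ge\mathbb EY$. The Cauchy–Schwarz inequality then gives
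$$\mathbb E|m(1)|^2\ge\frac{(\mathbb EY)^2}{MN}\ge(2/\pi-o(1))N^2.$$
With $u$ as in A.1, Bessel's inequality gives $|p|^2=\sum_\mu(\xi^\mu\cdot u)^2\le N(N-a)$. Lemma 1 finally yields
$$\mathbb E(N-a)\ge\frac{\mathbb E|m(1)|^2}N-2M\ge(2/\pi-o(1))N.\qquad\square$$

## B RELATED WORKS

### B.1 CYCLES UNDER SYNCHRONOUS UPDATES

The period-two theorem is due to Goles & Olivos (1980) and Poljak & Sůra (1983). The monotone quantity in A.1 is the standard one of Goles-Chacc et al. (1985). These results restrict the period, but they do not say how many neurons oscillate or how many initial states are affected.

The closest work is Anonymous (n.d.), whose classification answers both questions for $M\le2$. Fontanari (1997) computed, for random messages with $M$ proportional to $N$, the average number of cycles with a given fraction of flipping neurons. That calculation counts cycles rather than their basins. Fontanari & Köberle (1988) and Metz & Theumann (2008) studied cycles in which all neurons flip because of a negative self-connection, which has order $N$ in our normalization. Our networks have zero self-connections throughout.

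### B.2 ORIGINS OF THE TECHNIQUES

Grouping neurons by their columns is the classical sublattice description, reviewed by Coolen (2001). Macroscopic groups with vanishing input occur in the even mixture states of Amit et al. (1985). The constant $2/\pi$ also appears there, as the limiting ratio between the energy of a large mixture and that of a stored message.

Using geometrically decreasing weights to pass a signal in one direction through a symmetric network is a standard device (Parberry, 1994; Orponen, 1996). The delay line in A.5 implements it with group sizes.
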